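# Targeted Highly Adaptive Lasso Estimation with Many Target Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The targeted Highly Adaptive Lasso minimum loss estimator (T-HAL-MLE) of van der Laan (2019) minimizes an empirical risk over a ball in sectional variation norm, subject to solving the efficient influence curve equations of given target parameters within a tolerance. For a fixed number of targets it is known to keep the rate of the untargeted estimator. We determine how far this extends when the number $m$ of targets grows. Let $\rho_n=n^{-2/3}(\log n)^{(2k-1)/3}$, where $k$ is the number of covariates in least squares regression, and is replaced by the dimension of the observation for a general loss. For smooth convex losses and possibly nonlinear targets whose least favorable directions have variation norm at most $V$, we prove a finite sample bound: the rate $\rho_n$ is kept at every tolerance above a constant times $V\min(m/n,\rho_n)$. In regression with $k\ge3$ this tolerance is optimal up to a constant for $m\le n^{1/3}$ and for $m\geq n^{1/3+\epsilon}$. In the same setting, the largest number of linearly independent equations that can be imposed exactly is of order $n^{1/3}(\log n)^{(2k-1)/3}$. The means over dyadic subgroups attain this number with no loss in rate.

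**Key words:** Efficient influence curve, Highly Adaptive Lasso, least favorable submodel, sectional variation norm, subgroup analysis, targeted minimum loss estimation.

## 1 Introduction

The Highly Adaptive Lasso minimum loss estimator (HAL-MLE) minimizes an empirical risk over cadlag functions with bounded sectional variation norm (van der Laan, 2017). For $k$ covariates with a bounded density, its excess risk is $O_P(n^{-2/3}(\log n)^{4(k-1)/3})$ (Bibaut and van der Laan, 2019). For Gaussian regression on a lattice, Fang et al. (2021) obtained the logarithmic exponent $(2k-1)/3$.

One would like the same fit to give efficient plug-in estimators of many features of the data distribution. Bickel and Ritov (2003) showed that a rate optimal fit can do so for some large classes of features, but not for all. For the HAL-MLE, efficiency has been obtained by undersmoothing (van der Laan et al., 2019) and by enlarging the variation bound (Qiu et al., 2021). The T-HAL-MLE of van der Laan (2019) instead imposes the efficient influence curve equations as constraints. Cai et al. (2024) apply this principle to general learners. Rodriguez et al. (2026) target a growing number of coefficients, by a lasso update of an initial fit.

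Theorem 1 of van der Laan (2019) gives the T-HAL-MLE the rate $n^{-2/3}(\log n)^d$ for $d$-dimensional observations. The number of targets is fixed. The theorem assumes that the MLE in a least favorable submodel through the truth is root-$n$ consistent and meets the tolerance. With many targets, such as the means in many overlapping subgroups, this assumption is the main difficulty. Each equation uses up some variation norm, and eventually no function in the ball solves them all.

In this article we locate the point where this happens. Theorem 1 below allows any number of targets, requires no invertible information matrix, and gives an explicit tolerance. Theorem 2 finds the number of equations that can be solved exactly, including its logarithmic factor. Theorem 3 shows that the tolerance in Theorem 1 cannot be lowered. We know of no earlier determination of either threshold.

Several ideas are borrowed. That slack in a norm constraint makes score equations nearly hold goes back at least to Nickl (2007). It accounts for the term $\rho_n$ in our tolerance, and the new term is $m/n$. Lemma 1 combines a dyadic decomposition from discrepancy theory (see Nikolov, 2017) with a projection argument for the lasso (Dalalyan et al., 2017). It yields the exponent of Fang et al. (2021) and serves here as a tool. Lemma 3 uses exponentials of Gaussian fields (Kahane, 1985) and a perturbed Haar system (cf. Govil and Zalik, 1997). Its second moment calculation follows the one with which Bilyk et al. (2026) settled the small ball problem for the Brownian sheet. They obtain entropy bounds, whereas we need exact interpolation.

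The article proceeds as follows. Section 2 describes the estimation problem and Section 3 the estimator. Section 4 proves the rate theorem, and Section 5 applies it to efficiency in many subgroups. Section 6 treats exact constraints, and Section 7 the optimality of the tolerance. Section 8 discusses what remains open.

## 2 The estimation problem and notation

### 2.1 Functional parameter and target parameters

Let $O_1,\ldots,O_n$, $n\geq 3$, be independent draws from a distribution $P_0$ on a $d$-dimensional cube. Write $P_n$ for the empirical measure, $Pf=\int f\,dP$, $\|f\|_n^2=P_nf^2$ and $\|f\|_{P_0}^2=P_0f^2$. The norm $\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. Constants implied by $\lesssim$ never depend on $n$ or on the number of targets. Probabilities are outer probabilities where necessary.

**Parameter space:** Put $\phi_u(x)=I(x\ge u)$ for $u,x\in[0,1]^k$. A cadlag function with finite sectional variation norm has the form $f=\int\phi_u\,d\nu(u)$, and its norm $\|f\|_v$ is the total variation of the signed measure $\nu$ (Aistleitner and Dick, 2015, Theorem 3). Thus $\|f\|_\infty\le\|f\|_v$. Since $\phi_u\phi_{u'}=\phi_{u\vee u'}$, we also have $\|ff'\|_v\le\|f\|_v\|f'\|_v$. The ball $\mathcal Q(C)=\{Q:\|Q\|_v\le C\}$ is complete under both $\|\cdot\|_v$ and $\|\cdot\|_\infty$.

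The true function $Q_0$ minimizes $P_0L(Q)$ over $\mathcal Q(C^u)$, and $d_0(Q,Q_0)=P_0\{L(Q)-L(Q_0)\}$. Following van der Laan (2019), we assume that for some $M\ge1$ and all $Q\in\mathcal Q(C^u)$,

$$\|L(Q)\|_v\le M,\qquad P_0\{L(Q)-L(Q_0)\}^2\le M d_0(Q,Q_0).\tag{1}$$

Let $\rho_{n,j}=n^{-2/3}(\log n)^{(2j-1)/3}$. For a general loss we put $\rho_n=\rho_{n,d}$.

**Regression:** By this we mean that $O=(X,Y)$ with $X\in[0,1]^k$ and $|Y|\le1$, that $Q_0(X)=E(Y\mid X)$, and that $L(Q)=(Y-Q(X))^2/2$. In this case we put $\rho_n=\rho_{n,k}$ and $\xi=Y-Q_0(X)$.

**Target parameters:** We are given targets $\Psi_t$, $t\in T$, with canonical gradients $D_t^*(Q,G)$, and an estimator $G_n$ of the nuisance parameter $G$. The family may change with $n$. In regression, the equation of a linear target is $P_nh_t(Y-Q)=0$ for a function $h_t$ of $X$.

### 2.2 An example: treatment specific means in many subgroups

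Consider regression with $X=(A,W)$, where the treatment $A$ is binary. Suppose that $g_0(W)=P_0(A=1\mid W)$ is known and $\|1/g_0\|_v<\infty$, as in a typical randomized trial. Let $B_1,\ldots,B_m$ be products of intervals $[a,b)$, which may overlap. The targets are $\psi_t=E\{Q_0(1,W)\mid W\in B_t\}$. Since the distribution of $W$ is estimated empirically, the equations to solve are those with $h_t=A\,I_{B_t}(W)/g_0(W)$.

## 3 The targeted HAL-MLE for many target parameters

Fix $\eta>0$ and let $C_n\in[\|Q_0\|_v+\eta,\,C^u]$, possibly depending on the data. Call $Q$ *feasible* if

$$Q\in\mathcal Q(C_n),\qquad \sup_{t\in T}|P_nD_t^*(Q,G_n)|\le r_n.$$

The T-HAL-MLE $Q_n^*$ is any feasible function whose empirical risk is within $1/n$ of the infimum over feasible functions. It exists if and only if some function is feasible. For fixed finite $T$, the maximum norm used here is equivalent to the Euclidean norm in the original definition.

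The next two lemmas are proved in the Appendix.

**Lemma 1** *Fix $x_1,\ldots,x_n\in[0,1]^k$ and $N\ge\log n$, and identify functions with their values at these points.*

*(i) There is a subspace $\mathcal E$ of dimension at most $N$ whose $\|\cdot\|_n$-distance from every $\phi_u$ is $\lesssim(\log n)^{k-1}N^{-1/2}$.*

*(ii) If $\xi_i$ are independent, centered and bounded by a constant, then with probability at least $1-n^{-2}$, for all $f$,*

$$|P_n\xi f|\lesssim (N/n)^{1/2}\|f\|_n+(\log n)^{k-1/2}(nN)^{-1/2}\|f\|_v .$$

*For $N=n\rho_{n,k}$ the right side is $\rho_{n,k}^{1/2}\|f\|_n+\rho_{n,k}\|f\|_v$.*

**Lemma 2** *For a sample from any distribution on $[0,1]^j$, with probability at least $1-n^{-2}$, for all $f$,*

$$|(P_n-P_0)f|\lesssim\rho_{n,j}^{1/2}\|f\|_{P_0}+\rho_{n,j}\|f\|_v.\tag{2}$$

*Under (1), or in regression, there is a constant $K_0$ such that with probability at least $1-2n^{-2}$, for all $Q\in\mathcal Q(C^u)$,*

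$$|(P_n-P_0)\{L(Q)-L(Q_0)\}|\le \tfrac12d_0(Q,Q_0)+K_0\rho_n.\tag{3}$$

On the event (3), comparison of $Q_n^*$ with any feasible $\bar Q$ gives

$$d_0(Q_n^*,Q_0)\le 2P_n\{L(\bar Q)-L(Q_0)\}+O(\rho_n)\le3d_0(\bar Q,Q_0)+O(\rho_n).\tag{4}$$

The assumptions of Theorem 1 of van der Laan (2019), with a bound $C>\|Q_0\|_v$, supply a feasible $\bar Q$ with $d_0(\bar Q,Q_0)=O_P(1/n)$. So (4) recovers its rate, with exponent $(2d-1)/3$ in place of $d$. Our task is to construct $\bar Q$ when there are many targets.

## 4 Rate of convergence with many target parameters

**Theorem 1** *Let $\mathcal U=\{Q:\|Q-Q_0\|_v\le\eta/2\}$, and assume (1).*

**Assumptions:**

- **(A)** *The loss is convex in $Q$, and $\|L(Q)-L(Q')\|_\infty\le M\|Q-Q'\|_\infty$. For $Q\in\mathcal U$ the derivative $\dot L(Q)h=\frac{d}{d\epsilon}L(Q+\epsilon h)|_{\epsilon=0}$ exists and is linear in $h$. For each $t$ and $Q\in\mathcal U$ there is a direction $h_t(Q)$, which may depend on $G_n$, such that*
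$$D_t^*(Q,G_n)=-\dot L(Q)h_t(Q),\qquad\|h_t(Q)\|_v\le V.$$
- **(B)** *There are $m<\infty$ targets, and one of the following holds.*
  - **(B1)** *$G_n$ is fixed or computed from an independent sample, and each $D_t^*(Q,G_n)(o)$ is continuous in $Q$ for the supremum norm. For some seminorm $\|\cdot\|$ and all $Q,Q'\in\mathcal U$,*
$$\|Q-Q_0\|^2\le Md_0(Q,Q_0),\qquad\|L(Q)-L(Q')\|_{P_0}\le M\|Q-Q'\|.$$
  *Each map $h_t$ is $MV$-Lipschitz on $\mathcal U$, both for $\|\cdot\|$ and for $\|\cdot\|_\infty$.*
  - **(B2)** *We are in regression, and the $h_t$ do not depend on $Q$. They may depend on $X_1,\ldots,X_n$ in any way, but not on the outcomes.*

**Conclusion:** *There is a constant $K$, depending only on $d,k,M,\eta,C^u$, with the following property. Under (A) and (B), for each $x\geq1$, with probability at least $1-2n^{-2}-e^{-x}$, the T-HAL-MLE exists and satisfies*

$$d_0(Q_n^*,Q_0)\le K\rho_n\qquad\text{for every}\qquad r_n\ge KV\min\Big\{\frac{m+x}{n},\,\rho_n\Big\}.$$

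*Under (A) alone, for arbitrary $T$ and $G_n$, the same holds for every $r_n\ge KV\rho_n$, with probability at least $1-2n^{-2}$.*

**Proof:** Dividing $D_t^*$ and $h_t$ by $V$, we may take $V=1$. We work on the event (3). By (4) it suffices to find $\bar Q\in\mathcal U$ that meets the tolerance and has $P_nL(\bar Q)\le P_nL(Q_0)$.

*Step 1: tolerance $\rho_n$.* By (3), $P_nL(Q_0)$ is within $K_0\rho_n$ of the infimum of $P_nL$ over $\mathcal Q(C^u)$. This function is continuous and the ball is complete. The variational principle of Ekeland (1974) therefore gives $\bar Q\in\mathcal U$ with $P_nL(\bar Q)\le P_nL(Q_0)$ and

$$P_nL(Q)\ge P_nL(\bar Q)-(2K_0\rho_n/\eta)\|Q-\bar Q\|_v\qquad\text{for all }Q\in\mathcal Q(C^u).$$

Take $Q=\bar Q\pm\epsilon h_t(\bar Q)$ and let $\epsilon\downarrow0$. Then $|P_nD_t^*(\bar Q,G_n)|\le2K_0\rho_n/\eta$ for every $t$.

*Step 2: an implicit least favorable submodel.* Now assume (B). Let $\gamma=\min\{\eta/2,1/(2M)\}$ and $\mathcal B=\{a\in\mathbb R^m:|a|_1\le\gamma\}$. Write $a\cdot h=\sum_ta_th_t$. For $a\in\mathcal B$, the map $Q\mapsto Q_0+a\cdot h(Q)$ sends $\mathcal U$ into itself and contracts supremum distances by a factor $1/2$. Hence there is a unique $Q_a\in\mathcal U$ with

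$$Q_a=Q_0+a\cdot h(Q_a).\tag{5}$$

For $a,b\in\mathcal B$,

$$Q_a-Q_b=(a-b)\cdot h(Q_a)+b\cdot\{h(Q_a)-h(Q_b)\},\tag{6}$$

so $\|Q_a-Q_b\|_\infty\le2|a-b|_1$.

*Step 3: an approximate solution.* The vector $F(a)=(P_nD_t^*(Q_a,G_n))_{t\in T}$ is continuous in $a$. By Brouwer's theorem, some $a\in\mathcal B$ equals the Euclidean projection of $a+F(a)$ on $\mathcal B$. This means that $b\cdot F(a)\le a\cdot F(a)$ for all $b\in\mathcal B$. Maximizing over $b$, and using (5) and convexity,

$$\gamma|F(a)|_\infty\le a\cdot F(a)=P_n\dot L(Q_a)(Q_0-Q_a)\le P_nL(Q_0)-P_nL(Q_a).$$

In particular $P_nL(Q_a)\le P_nL(Q_0)$. Put $\omega=(m+x)/n$. We can take $\bar Q=Q_a$ once we show that, with probability at least $1-e^{-x}$,

$$\sup_{a\in\mathcal B}\{P_nL(Q_0)-P_nL(Q_a)\}\lesssim\omega.\tag{7}$$

*Step 4: proof of (7).* Under (B2), condition on the $X_i$ and let $\Pi$ be the empirical projection on the span of the $h_t$. The left side of (7) is at most $\|\Pi\xi\|_n^2/2$. Hoeffding's inequality on a $1/2$-net of the unit sphere of that span, which needs at most $5^m$ points, gives (7).

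Under (B1), condition on $G_n$. For $\delta>0$ define

$$\mathcal B_\delta=\{a\in\mathcal B:\|Q_a-Q_0\|\le\delta\},\qquad |a|_\delta=|a|_1+\|a\cdot h(Q_0)\|/\delta .$$

By (5), $\|a\cdot h(Q_0)\|\le\frac32\|Q_a-Q_0\|$, so $|a|_\delta\le2$ on $\mathcal B_\delta$. By (6), for $a,b\in\mathcal B_\delta$,

$$\|Q_a-Q_b\|\le2\|(a-b)\cdot h(Q_0)\|+2M\delta|a-b|_1\lesssim\delta|a-b|_\delta.$$

Thus $L(Q_a)-L(Q_b)$ has $L^2(P_0)$-norm $\lesssim\delta|a-b|_\delta$ and supremum norm $\lesssim|a-b|_\delta$.

In the norm $|\cdot|_\delta$, the set $\mathcal B_\delta$ has a $2^{1-j}$-net with at most $(3\cdot2^j)^m$ points. For $j=0$ take the net $\{0\}$. Let $y\geq 1$. Apply Bernstein's inequality to the links between nets $j-1$ and $j$, with exponent a large multiple of $j(m+y)$, and sum over $j\geq 1$. With probability at least $1-e^{-y}$,

$$\sup_{a\in\mathcal B_\delta}|(P_n-P_0)\{L(Q_a)-L(Q_0)\}|\lesssim\delta\sqrt{(m+y)/n}+(m+y)/n .$$

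Use this with $\delta_l=2^l\omega^{1/2}$ and $y=x+l+1$, for $l=0,1,\ldots$. The failure probabilities sum to at most $e^{-x}$, and the right side is $\lesssim(l+2)2^l\omega$. This proves (7) on $\mathcal B_{\delta_0}$. On $\mathcal B_{\delta_l}\setminus\mathcal B_{\delta_{l-1}}$ we have $d_0(Q_a,Q_0)\ge4^{l-1}\omega/M$. There the difference in (7) is at most $\{c(l+2)2^l-4^{l-1}/M\}\omega$ for a constant $c$, which is $\lesssim\omega$ uniformly in $l$. □

**Example:** In Section 2.2, (A) and (B2) hold with $V=2^{k-1}\|1/g_0\|_v$. Condition (B2) also allows $g_0$ to be replaced by an estimate based on the same $(A_i,W_i)$. Condition (B1) covers nonlinear targets such as $P_0w_tQ^2$ with $\|w_t\|_v\le1$, for which $h_t(Q)=2w_tQ$.

## 5 Efficiency of the T-HAL-MLE for many target parameters

We continue with the example. Let $\pi_t=P_0(W\in B_t)$ and $\pi=\min_t\pi_t$. The plug-in estimator is $\psi_{t,n}=P_nI_{B_t}Q_n^*(1,W)/P_nI_{B_t}$. The efficient influence curve of $\psi_t$ is $\varphi_t/\pi_t$, where $\varphi_t=h_t\xi+I_{B_t}\{Q_0(1,W)-\psi_t\}$.

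**Corollary 1** *Suppose that $\pi\ge n^{-2/3+\epsilon}$ for some $\epsilon>0$, and that $m=o(\sqrt{n\pi})$. Take $r_n=KV(m+\log n)/n$. Then $d_0(Q_n^*,Q_0)=O_P(\rho_n)$ and*

$$\max_{t\le m}\sqrt{n\pi_t}\,\big|\psi_{t,n}-\psi_t-P_n\varphi_t/\pi_t\big|\to_p0.$$

**Proof:** The rate is Theorem 1. With $f=(Q_n^*-Q_0)(1,W)$,

$$(P_nI_{B_t})(\psi_{t,n}-\psi_t)=P_n\varphi_t+P_nI_{B_t}(1-A/g_0)f-P_nh_t(Y-Q_n^*).$$

The last term is bounded by $r_n=o(\sqrt{\pi/n})$.

For the middle term, $P_0f^2=O_P(\rho_n)$ because $1/g_0$ is bounded. Then (2), applied to $f^2$, gives $P_nf^2=O_P(\rho_n)$. By Bernstein's inequality, $P_nI_{B_t}/\pi_t=1+O_P(\sqrt{\log n/(n\pi)})$ uniformly in $t$. Condition on the $W_i$, and apply Lemma 1(ii) to the points in $B_t$, with multipliers $1-A_i/g_0(W_i)$ and $N=n^{\epsilon/2}$. The failure probabilities sum to $O(m(n\pi)^{-2})$. Hence, uniformly in $t$, the middle term times $\sqrt{n/\pi_t}$ is

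$$O_P\big\{(N\rho_n/\pi)^{1/2}+(\log n)^kN^{-1/2}\big\}=o_P(1).$$

Finally, $\max_t\sqrt{n/\pi_t}\,|P_n\varphi_t|=O_P(\sqrt{\log n})$ by Bernstein's inequality, so $P_nI_{B_t}$ may be replaced by $\pi_t$. □

## 6 The number of equations that can be solved exactly

We now take $r_n=0$ in regression. A dyadic box is a product of intervals $[i2^{-j},(i+1)2^{-j})$, possibly of different lengths. Let $H_J$ be the span of the indicators of the dyadic boxes of volume at least $2^{-J}$. Its dimension is $N_J\asymp2^JJ^{k-1}$.

**Theorem 2** *There are constants $c_1,c_2,K>0$ for which the following statements hold with probability tending to one.*

*(a) Let $k\ge3$, and let $X$ have a bounded density $p$ with $\|1/p\|_v<\infty$. Target the means $E(Y\mid X\in B)$ of all dyadic boxes of volume at least $2^{-J}$, with $r_n=0$. If*

$$N_J\le c_1n^{1/3}(\log n)^{(2k-1)/3},$$

*then the T-HAL-MLE exists and $d_0(Q_n^*,Q_0)\le K\rho_n$.*

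*(b) Let $k$ and the distribution of $X$ be arbitrary, and let $\mathrm{Var}(Y\mid X)\ge\sigma^2>0$. Let $h_t$ be any functions, possibly depending on $X_1,\ldots,X_n$, whose vectors of values span a space of dimension at least*

$$c_2n^{1/3}(\log n)^{(2k-1)/3}.$$

*Then no $Q\in\mathcal Q(C^u)$ solves $P_nh_t(Y-Q)=0$ for all $t$.*

The critical volume of the dyadic subgroups is therefore of order $n^{-1/3}(\log n)^{(k-2)/3}$.

On $[0,1)$, give level $0$ to the constant function and level $l\ge1$ to the normalized Haar functions supported on intervals of length $2^{1-l}$. Let $\chi_\lambda$ be their tensor products, and $|\lambda|$ the sum of the $k$ levels. The $\chi_\lambda$ with $|\lambda|\le J$ form an orthonormal basis of $H_J$. They satisfy $\sum_\lambda\chi_\lambda^2=N_J$ and $\|\chi_\lambda\|_v\le4^k2^{J/2}$.

For a standard Gaussian element of $H_J$, the triangle inequality bounds the expected variation norm by a multiple of $2^{3J/2}J^{k-1}$. The next lemma gains a factor $J^{k/2}$ by adding a component orthogonal to $H_J$.

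**Lemma 3** *Let $k\ge3$, $J\geq 1$, $N=N_J$ and $\Lambda=2^{3J/2}J^{(k-2)/2}\asymp N^{3/2}J^{1/2-k}$. There is a random function $f$ whose $L^2$-projection on $H_J$ is standard Gaussian and which satisfies*

$$E\|f\|_v\lesssim\Lambda,\qquad E\|f\|_2^2\lesssim N .$$

**Proof of Theorem 2:** (a) The spaces $H_J$ are nested, so it suffices to find a feasible function for the largest $J$ allowed. Then $J\asymp\log n$ and $\Lambda\lesssim c_1^{3/2}n^{1/2}$. For large $n$, the implied constants in this proof do not depend on $c_1$.

The Gram matrix $S=(P_n\chi_\lambda\chi_\mu)$ satisfies $E\|S-ES\|_{HS}^2\le N^2/n\to0$, where $HS$ denotes the Hilbert–Schmidt norm. We may thus assume that its eigenvalues are bounded above and away from zero. Given the $X_i$, define a norm on $\mathbb R^N$ by

$$|z|_*=\inf\big\{\|f\|_v/\Lambda+\|f\|_2/N^{1/2}:\ P_n\chi_\lambda f=z_\lambda\text{ for all }|\lambda|\le J\big\}.$$

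Solving these equations within $H_J$ gives $\|f\|_2\lesssim|z|_2$ and $\|f\|_v\lesssim N|z|_2$. Hence $|z|_*\le\kappa_n|z|_2$ with $\kappa_n\lesssim J^kN^{-1/2}$.

Take $f$ from Lemma 3, independent of the data, and let $Z$ be its standard Gaussian vector of coefficients. Then $P_n\chi_\lambda f/p=Z_\lambda+R_\lambda$, where $R_\lambda=(P_n-P_0)\chi_\lambda f/p$ and

$$E|R|_2^2\le(N/n)\,E\!\int f^2/p\lesssim N^2/n.$$

It follows that $|Z|_*\lesssim\|f\|_v/\Lambda+\|f\|_2/N^{1/2}+\kappa_n|R|_2$. Since $\kappa_nN/\sqrt n\to0$, the conditional mean of $|Z|_*$ given the $X_i$ is bounded by a constant, with probability tending to one.

Now let $z_n=(\sqrt n\,P_n\chi_\lambda\xi)_\lambda$, and continue to condition on the $X_i$. By symmetrization and contraction, $E|z_n|_*$ is at most a constant times its value for standard normal $\xi_i$. In that case $z_n$ is Gaussian with covariance $S$, which is at most a constant times the identity. Jensen's inequality then gives $E|z_n|_*\lesssim E|Z|_*\lesssim1$.

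A convex $1$-Lipschitz function of independent variables in $[0,1]$ has variance at most one (Boucheron et al., 2013, Theorem 3.17). The conditional variance of $|z_n|_*$ is therefore $\lesssim\kappa_n^2\to0$. So $|z_n|_*\lesssim1$ with probability tending to one.

By the definition of the norm, there is then a function $f_n$ with $P_nh(\xi-f_n)=0$ for all $h\in H_J$, and

$$\|f_n\|_v\lesssim\Lambda/\sqrt n\lesssim c_1^{3/2},\qquad\|f_n\|_2^2\lesssim N/n\le c_1\rho_n .$$

For small $c_1$, the function $\bar Q=Q_0+f_n$ is feasible, and (4) gives the rate.

(b) Condition on the $X_i$, and take $\mathcal E$ from Lemma 1 with $N=n\rho_n$. Let $\Pi$ project on the intersection of $\mathcal E^\perp$ with the span of the $h_t$. Its rank $q$ is at least $(c_2-1)n\rho_n$. If $Q$ solves the equations, then $\Pi\xi=\Pi(Q-Q_0)$, and so

$$\|\Pi\xi\|_n^2=P_n\xi\,\Pi(Q-Q_0)\le2C^u\max_u|P_n\xi\,\Pi\phi_u|.$$

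There are at most $(n+1)^k$ distinct vectors $\phi_u$, and $\|\Pi\phi_u\|_n$ is at most the distance from $\phi_u$ to $\mathcal E$. By Hoeffding's inequality, the right side is $\lesssim\rho_n$ with probability tending to one. On the other hand, $n\|\Pi\xi\|_n^2$ has mean at least $\sigma^2q$ and variance $\lesssim q$. The left side thus exceeds $\sigma^2(c_2-1)\rho_n/2$ with probability tending to one. For large $c_2$ these bounds are incompatible. □

### 6.1 Proof of Lemma 3

*Step 1: a Lipschitz version of the Haar system.* Let $v(x)=\min\{1,x/\epsilon,(1-x)/\epsilon\}$ on $[0,1]$, and $v=0$ elsewhere. In the univariate Haar system, replace the constant by $v$, and replace the mother function $\chi$ by $w(x)=v(2x)-v(2x-1)$. Call the resulting functions $w_\mu$, and let $\mathsf T=(\langle w_\mu,\chi_\lambda\rangle)_{\mu,\lambda}$. Since $\int w=0$, an entry vanishes whenever $\mu$ has a higher level than $\lambda$.

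The first row of $\mathrm{Id}-\mathsf T$ has norm $\|1-v\|_2$. Split its other entries according to the difference $i\ge0$ between the levels of $\lambda$ and $\mu$. The $i$-th part has at most one nonzero entry in each column, so its operator norm is its largest row norm. This is the norm of the level $i+1$ Haar component of $\chi-w$. It is $\lesssim\min(\epsilon^{1/2},2^{-i/2})$, because the variation of $\chi-w$ is bounded uniformly in $\epsilon$. Summing over $i$, we can fix $\epsilon$ so that $\|\mathrm{Id}-\mathsf T\|\le1/2$.

From now on $w_\mu$ denotes a $k$-fold tensor product. The inverse of $\mathsf T^{\otimes k}$ has norm at most $2^k$. Moreover, $\langle w_\mu,h\rangle=0$ for $h\in H_J$ and $|\mu|>J$. Therefore

$$\sum_{|\mu|\le J}\langle w_\mu,h\rangle^2\ge4^{-k}\|h\|_2^2,\qquad h\in H_J.\tag{8}$$

*Step 2: a Gaussian field.* Let $\mathcal I\nu(x)=\int_{[0,x]}\nu(u)\,du$, so that $\|\mathcal I\nu\|_v=\|\nu\|_1$. With independent standard normal $Z_\mu$, put

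$$U=\sum_{|\mu|\le J}Z_\mu\,\partial_1\cdots\partial_kw_\mu,\qquad\text{so that}\qquad\mathcal IU=\sum_{|\mu|\le J}Z_\mu w_\mu,\qquad E\|\mathcal IU\|_2^2\le N.$$

Each mixed derivative is supported on a dyadic box $B$ of volume $|B|\geq 2^{-J}$ and is $\lesssim|B|^{-3/2}$ in absolute value. At most $2^k$ of them share a box.

Let $\Sigma(x,y)$ be the covariance of $U$, and let $2^{-s}$ be the volume of the smallest dyadic box containing $x$ and $y$. The pairs with a given $s$ have measure at most $(s+1)^{k-1}2^{-s}$. For $i\le s$, at most $\{1+\min(i,s-i)\}^{k-1}$ dyadic boxes of volume $2^{-i}$ contain both points. Summing over $i\le\min(J,s)$ and writing $\ell=s-J$, we find

$$8^{-J}|\Sigma(x,y)|\lesssim\begin{cases}8^\ell,&\ell\le0,\\ \{1+\min(\ell,J)\}^{k-1},&\ell>0.\end{cases}\tag{9}$$

In particular $|\Sigma|/\Lambda^2\lesssim1+\ell_+$. Let $\tau=\theta/\Lambda$, with the constant $\theta>0$ so small that $\exp(2\tau^2|\Sigma|)\le2^{(1+\ell_+)/2}$.

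*Step 3: lowering the $L^1$-norm.* Define

$$\nu(x)=\tau^{-1}\sinh\{\tau U(x)\}\exp\{-\tau^2\Sigma(x,x)/2\},\qquad\zeta=\nu-U.$$

Since $|\sinh|\le\cosh$, we have $E\|\nu\|_1\le1/\tau$. The Gaussian moment generating function gives $E\nu(x)\nu(y)=\tau^{-2}\sinh(\tau^2\Sigma(x,y))$ and $E\nu(x)U(y)=\Sigma(x,y)$. So $\zeta$ is centered, with covariance kernel

$$\Gamma=\tau^{-2}\{\sinh(\tau^2\Sigma)-\tau^2\Sigma\}.$$

By $|\sinh u-u|\le|u|^3e^{|u|}$ and (9),

$$\tau^4\|\Gamma\|_{HS}^2\lesssim J^{-6(k-2)}\,2^{-J}J^{k-1}\Big\{\sum_{\ell\le0}2^{17\ell}+\sum_{\ell>0}(1+\ell)^{7(k-1)}2^{-\ell/2}\Big\}.$$

Both series converge. Since $k\ge3$,

$$N^{1/2}\|\Gamma\|_{HS}\lesssim\Lambda^2J^{5-2k}\le\Lambda^2.\tag{10}$$

*Step 4: restoring the coefficients.* The eigenvalues of $\mathcal I^*\mathcal I$ are $\prod_i\{\pi(j_i-1/2)\}^{-2}$, indexed by positive integers $j_1,\ldots,j_k$. There are $\lesssim N$ indices with $\prod_ij_i\le2^J$. The squares of the other eigenvalues have sum $\lesssim16^{-J}N$.

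Let $\Pi$ be the orthogonal projection on the span of $\mathcal I^*H_J$ and the eigenfunctions with $\prod_ij_i\le2^J$. Its rank is $\lesssim N$. Set

$$f_1=\mathcal I(\nu-\Pi\zeta)=\mathcal IU+\mathcal I(\mathrm{Id}-\Pi)\zeta.$$

The last term is orthogonal to $H_J$. By the Cauchy–Schwarz inequality for traces and (10),

$$E\|\Pi\zeta\|_2^2=\mathrm{tr}(\Pi\Gamma)\lesssim\Lambda^2,$$

$$E\|\mathcal I(\mathrm{Id}-\Pi)\zeta\|_2^2\le\|(\mathrm{Id}-\Pi)\mathcal I^*\mathcal I(\mathrm{Id}-\Pi)\|_{HS}\|\Gamma\|_{HS}\lesssim4^{-J}\Lambda^2\lesssim N.$$

Hence $E\|f_1\|_v\le E\|\nu\|_1+E\|\Pi\zeta\|_2\lesssim\Lambda$ and $E\|f_1\|_2^2\lesssim N$.

By (8), the projection of $2^kf_1$ on $H_J$ is centered Gaussian with covariance at least the identity. On an enlarged probability space, write it as $Z'+Z''$ with independent centered Gaussian summands and $Z'$ standard. Then $f=E(2^kf_1\mid Z')$ has projection $Z'$, and Jensen's inequality preserves both bounds. □

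## 7 Optimality of the tolerance

**Theorem 3** *Consider regression with $Y$ uniform on $\{-1,1\}$ and independent of $X$, so that $Q_0=0$. Let $m=m_n\to\infty$, and assume either*

- *(a) $m\le n^{1/3}$, or*
- *(b) $k\ge3$ and $m\ge n^{1/3+\epsilon}$ for some fixed $\epsilon>0$.*

*There is a constant $c>0$ and, for each large $n$, a distribution of $X$ and at most $m$ nonrandom functions with $\|h_t\|_v\le1$, such that with probability tending to one*

$$\inf_{Q\in\mathcal Q(C^u)}\max_t|P_nh_t(Y-Q)|\ge c\min(m/n,\rho_n).$$

Theorem 1 with $x=m$ gives the matching upper bound. General $V$ follows by scaling.

**Proof:** (a) Let the first coordinate of $X$ be uniform and the others zero. Put $\lambda=\beta m^2$, with $\beta\in(0,1]$ fixed below. Take consecutive intervals $I_1,\ldots,I_m$ of length $\lambda/n$ in the first coordinate, and let $h_t$ be half the indicator of $I_t$. Let $S_t$ be the sum of the outcomes in $I_t$.

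Call the pair $(I_{2j-1},I_{2j})$ *good* if both intervals contain between $\lambda/2$ and $2\lambda$ observations, $S_{2j-1}\ge\sqrt\lambda$, and $S_{2j}\le-\sqrt\lambda$. By the Chebyshev and Markov inequalities, at least half of the pairs meet the condition on the counts, with probability tending to one. Given the $X_i$, these pairs are good independently, each with probability bounded below by the central limit theorem. So with probability tending to one there are at least $c_0m$ good pairs, where $c_0>0$ is absolute.

Suppose that $Q$ solves both equations of a good pair within $\sqrt\lambda/(4n)$. Then $Q\ge1/(4\sqrt\lambda)$ somewhere in the first interval, and $Q\le-1/(4\sqrt\lambda)$ somewhere in the second. Since $\|Q\|_v\le C^u$, this can happen for at most $2C^u\sqrt\beta\,m$ pairs. Choose $\beta$ so that $2C^u\sqrt\beta<c_0/2$. Then every $Q\in\mathcal Q(C^u)$ misses at least $c_0m/2$ equations by more than $\sqrt\beta\,m/(4n)$.

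(b) We may assume $\epsilon\le1/6$. Let $J=\lfloor(\epsilon/k)\log_2n\rfloor$, with $N$ and $\Lambda$ as in Lemma 3. Let $\mathcal F_0$ be the set of step functions on the grid of mesh $2^{-J}$ with $\|f\|_v\le\Lambda$ and $\|f\|_2^2\le N$. For a standard Gaussian element $Z$ of the space of all step functions on this grid, we claim that

$$E\sup_{f\in\mathcal F_0}\langle Z,f\rangle\gtrsim N.\tag{11}$$

By Jensen's inequality it suffices to prove this for the projection $Z'$ of $Z$ on $H_J$. Averaging the function in Lemma 3 over the grid cells preserves its projection on $H_J$ and increases neither norm. By Markov's inequality, with probability at least $3/4$ some member of $\mathcal F_0$ projects on a fixed positive multiple of $Z'$. Since $\|Z'\|_2^2/N\to_p1$ and the supremum is nonnegative, (11) follows.

Place $q=\lceil bn\rho_n/N\rceil$ copies of the grid side by side along the first axis, rescaled to fit in the cube. The constant $b$ is chosen below, and until then implied constants do not depend on it. The resulting grid $\mathcal X$ has $q2^{kJ}\le n^{1/3+\epsilon}$ points for large $n$. Let $X$ be uniform on $\mathcal X$, and take the functions $\phi_u$, $u\in\mathcal X$, as the $h_t$.

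Let $\mathcal F$ consist of the functions on $\mathcal X$ whose restriction to each copy lies in $\mathcal F_0$. Each is a combination of the $h_t$ whose coefficients have $\ell_1$-norm at most $2q\Lambda$. With probability tending to one, all counts $n_x$ are at most $2n/|\mathcal X|$, and then $\|f\|_n^2\le2N$ on $\mathcal F$. For independent standard normal $Z_x$, the variable $\sup_{\mathcal F}|\mathcal X|^{-1/2}\sum_xZ_xf(x)$ has mean $\gtrsim\sqrt q\,N$ by (11). Its variance is at most $N$ by the Gaussian Poincaré inequality.

Let $S_x$ be the sum of the outcomes at $x$. Tusnády's lemma (Bretagnolle and Massart, 1989), applied given the counts, provides a coupling with $|S_x-\sqrt{n_x}Z_x|\le2+Z_x^2/4$. Also $E(\sqrt{n_x}-\sqrt{n/|\mathcal X|})^2\le1$. By the Cauchy–Schwarz inequality,

$$\sup_{f\in\mathcal F}\Big|P_nYf-(n|\mathcal X|)^{-1/2}\sum_xZ_xf(x)\Big|=O_P(|\mathcal X|\sqrt N/n)=o_P(\sqrt{N\rho_n}).$$

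So with probability tending to one, some $f\in\mathcal F$ satisfies

$$P_nYf\gtrsim N\sqrt{q/n}\ge\sqrt{bN\rho_n}.\tag{12}$$

Suppose that $Q\in\mathcal Q(C^u)$ solves all the equations within $r\le\rho_n$. On $\mathcal X$, $Q$ is a combination of the $h_t$ with $\ell_1$-norm at most $C^u$. Hence $\|Q\|_n^2\le P_nYQ+C^ur$, and Lemma 1(ii) gives $\|Q\|_n^2\lesssim\rho_n$. For the function in (12),

$$P_nYf=P_n(Y-Q)f+P_nQf\le2q\Lambda r+O(\sqrt{N\rho_n}).$$

Fix $b$ so large that the last term is at most half the lower bound in (12). Then

$$r\gtrsim\frac{N}{\Lambda\sqrt{nq}}\asymp\frac{J^{k-1/2}}{\sqrt{nqN}}\asymp\rho_n.\qquad\square$$

**Example:** The subgroups in part (a) have probability $\pi=\lambda/n$, so $m=\beta^{-1/2}\sqrt{n\pi}$. Every function in the ball misses some subgroup sample means by a fixed multiple of their standard error. Taking $A=1$, we see that the condition $m=o(\sqrt{n\pi})$ in Corollary 1 cannot be weakened to $m=O(\sqrt{n\pi})$.

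The same construction shows what targeting adds to undersmoothing. Take $m=\lfloor n^{1/3}\rfloor$. Any estimator with values in $\mathcal Q(C^u)$ misses a fixed fraction of the equations. It therefore misses some nonrandom equation by order $n^{-2/3}$, with probability bounded away from zero. A T-HAL-MLE aimed at that equation solves it within order $(\log n)/n$ and keeps the rate $\rho_n$.

## 8 Discussion

The T-HAL-MLE keeps its rate for $m$ targets at a tolerance of order $V\min(m/n,\rho_n)$. The usual requirement $r_n=o(n^{-1/2})$ can thus be met whenever $V\min(m,n\rho_n)=o(n^{1/2})$. In regression with at least three covariates, order $n\rho_n$ equations can be solved exactly, and no more. Beyond these thresholds the constraint set can be empty, so the limits apply to every estimator with values in the variation ball.

Some cases remain open. For $m$ between $n^{1/3}$ and $n^{1/3+o(1)}$, our bounds on the tolerance differ by a power of $\log n$. Lemma 3 needs $k\ge3$, so we do not determine the logarithmic factors for $k\le2$. Theorem 2 is proved only for least squares. Finally, our positive results concern minimization over the whole ball with $C_n\ge\|Q_0\|_v+\eta$. They do not cover a restricted set of knots, or a cross-validated bound that fails this inequality.

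## Appendix

### A Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** (i) Rank the points in decreasing order in each coordinate, breaking ties by index. Let $l=\lfloor\log_2n\rfloor+1$, and consider the dyadic intervals of ranks of lengths $1,2,\ldots,2^{l-1}$. Each rank lies in $l$ of them, and each initial segment is a disjoint union of at most $l$ of them.

A *cell* is the set of points whose first $k-1$ ranks lie in prescribed dyadic intervals. Each point lies in $l^{k-1}$ cells. Order each cell by the last rank and cut it into consecutive blocks of $b=\lceil nl^{k-1}/N\rceil$ points, discarding an incomplete last block. There are at most $N$ blocks. Let $\mathcal E$ be the span of their indicators.

The set $\{i:x_i\ge u\}$ is a disjoint union of at most $l^{k-1}$ initial segments of cells. Each segment is a union of blocks and at most $b-1$ further points. The squared distance from $\phi_u$ to $\mathcal E$ is thus at most $(b-1)l^{k-1}/n\le l^{2(k-1)}/N$.

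(ii) Let $\Pi$ project on $\mathcal E$. Then

$$|P_n\xi f|\le\|\Pi\xi\|_n\|f\|_n+\|f\|_v\max_u|P_n\xi(\phi_u-\Pi\phi_u)|.$$

Apply Hoeffding's inequality to a $1/2$-net of the unit sphere of $\mathcal E$ with at most $5^N$ points, and to the at most $(n+1)^k$ distinct vectors $\phi_u-\Pi\phi_u$. □

**Proof of Lemma 2:** Write $\rho=\rho_{n,j}$ and $\mathcal F=\{f:\|f\|_v\le1,\ P_0f^2\le\rho\}$. Let $R=E\sup_{\mathcal F}|P_n\varepsilon f|$, where the $\varepsilon_i$ are independent random signs. Symmetrization and contraction give $E\sup_{\mathcal F}\|f\|_n^2\le\rho+8R$. Lemma 1(ii) then gives $R\lesssim\{\rho(\rho+8R)\}^{1/2}+\rho$, so $R\lesssim\rho$.

By symmetrization and Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5), with probability at least $1-e^{-y}$,

$$\sup_{\mathcal F}|(P_n-P_0)f|\lesssim R+(\rho y/n)^{1/2}+y/n.$$

For $y=2\log n$ this is $\lesssim\rho$. Dividing a general $f$ by $\max(\|f\|_v,\rho^{-1/2}\|f\|_{P_0})$ proves (2).

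Under (1), apply (2) with $j=d$ to $L(Q)-L(Q_0)$. The result is a bound of order $\{\rho_nd_0(Q,Q_0)\}^{1/2}+\rho_n$, which implies (3).

In regression, let $f=Q-Q_0$. Then $L(Q)-L(Q_0)=f^2/2-\xi f$ and $d_0(Q,Q_0)=P_0f^2/2$. Applying (2) with $j=k$ to $f^2$ gives $|(P_n-P_0)f^2|\lesssim\rho_n^{1/2}\|f\|_{P_0}+\rho_n$. In particular $\|f\|_n\lesssim\|f\|_{P_0}+\rho_n^{1/2}$. Lemma 1(ii), conditionally on the $X_i$, now gives the same bound for $|P_n\xi f|$, and (3) follows. □
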